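\documentclass[11pt]{amsart}

\usepackage[hmargin=1.0in,height=8.3in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks[1]

\title[ ]{Optimal Entry Time and Market Efficiency Under Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how long the investor waits in the two-stage problem of Yang and Yu, in which she pays to observe an Ornstein-Uhlenbeck drift and then invests and consumes on the basis of prices alone. We assume a utility exponent $0<p<1$, constant habit coefficients, a correlation $|\rho|<1$ and a strict non-explosion condition. Up to an additive constant, the expected entry time is of order $\min(T,1/\gamma)$, where $T$ is the horizon and $\gamma$ is an explicit growth rate. It is unbounded in $T$ exactly when the market is weak-form efficient, meaning that the stock with stationary drift is a martingale in its own filtration. In that case, if fees and initial habit are small relative to wealth, the fraction of the horizon spent waiting converges to an explicit Beta law. In nearly efficient markets, for long enough horizons and a small initial habit, the entry time is asymptotically exponential with mean $\rho^2/\mathcal K$, where $\mathcal K$ is the Kelly growth rate under price information. This last law does not depend on risk aversion, habit coefficients or the fee.
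\end{abstract}

\maketitle

\section{Introduction}

We consider the portfolio-consumption problem with information costs introduced by Yang and Yu \cite{YY}. The drift of the stock is an Ornstein-Uhlenbeck process. In stage-1 the investor stays out of the market and pays a constant fee to observe the drift. At a stopping time of her choice she cancels this service and starts stage-2, in which she observes only prices and invests and consumes under addictive habit formation. The value function is characterized in \cite{YY} as the viscosity solution of a variational inequality. The inactivity of the investor during stage-1 is justified there on the condition that this stage is short. We ask whether it is: \emph{how long does the investor wait?}

For a negative utility exponent $p$, the case treated in \cite{YY}, she waits until the horizon $T$ for a trivial reason, see Remark \ref{rk:neg}. We therefore take $0<p<1$, the extension suggested in Remark 2.1 of \cite{YY}. We assume constant habit coefficients, imperfect correlation, and a strict condition that keeps the value finite for all horizons. The answer is then governed by the efficiency of the market. Up to an additive constant, the optimal entry time $\tau^*$ has mean of order $\min(T,1/\gamma)$, where $\gamma$ is the long-run growth rate of expected utility for an investor who sees only prices. This rate vanishes exactly when the market is weak-form efficient. In every other market the wait stays bounded as $T\to\infty$. In an efficient market it takes up a random, nonvanishing fraction of the horizon, whose limit law we compute. Close to efficiency, for long enough horizons and an initial habit that is small relative to wealth, $\tau^*$ is asymptotically exponential and
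\[
\E[\tau^*]\sim \rho^2/\mathcal K .
\]
Here $\rho$ is the correlation between return shocks and drift shocks, and $\mathcal K$ is the Kelly growth rate under price information. The reason for the long wait is that past prices are useless in an efficient market. The only profit comes from the last observation of the drift, so the investor holds out for an extreme one.

Portfolio choice with a hidden Gaussian drift is solved in \cite{Lakner,Brendle}. Conditions for a finite value are discussed in \cite{KO,GKW}, and long-run growth under partial information is studied in \cite{NP}. Among recent works on costly information, \cite{JS} finds a deterministic optimal subscription time under exponential utility, \cite{LWX} optimizes the acquisition of private information, and \cite{Sonntag} values schedules of access to an Ornstein-Uhlenbeck forecast. In these works the investor trades while she buys information. That a mean-reverting expected return can produce serially uncorrelated returns is known from \cite{Campbell,PaSt}. We are not aware of earlier results on the order of magnitude or the limit law of the entry time of \cite{YY}.

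On the side of preferences, one motivation in \cite{YY} is that habit formation may favor a late entry. Our limit laws show when this effect survives over long horizons, for an initial habit that is small relative to wealth. In an inefficient market it disappears. In an efficient market it depends only on how the habit intensity $\delta$ compares with the decay rate $\alpha$. The limit law for $\delta<\alpha$ is the same as without habit, and the wait becomes longer by a jump at $\delta=\alpha>0$.

The proof has two steps. We first factorize the interior value function by a long-run change of measure in the spirit of \cite{GR}. We then rescale the stopping problem. Limit laws of the kind we obtain are familiar from the optimal stopping of heavy-tailed sequences, where they come from Poisson approximation \cite{KK,KR,FR}. Those theorems do not apply directly, because the peak of an excursion of a diffusion cannot be reached by a stopping time. Instead we measure the drift by its mean hitting time, a function used in \cite{GP} to prove maximal inequalities. All limits of stopping rules then satisfy one linear constraint, and the resulting linear program (compare \cite{CS}) has a unique solution. This identifies the law of the exactly optimal entry time with no information on the shape or regularity of the free boundary.

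Section \ref{sec2} presents the model and states the main results. Section \ref{sec3} describes the interior value function over long horizons. Section \ref{sec4} treats the exterior stopping problem and proves the main results. Two proofs concerning the interior problem are given in Appendices \ref{appA} and \ref{appB}.

\section{Mathematical Model and Preliminaries}\label{sec2}

\subsection{Market model}
The bond price equals one. Let $\sigma_S>0$ be the volatility of the stock $S$. We measure the drift in units of $\sigma_S$, so that in the notation of \cite{YY} we have $\theta=\mu/\sigma_S$, $\bar\theta=\bar\mu/\sigma_S$ and $\sigma=\sigma_\mu/\sigma_S$. The normalized return $R$ and the drift $\theta$ satisfy
\begin{align*}
dR_t:=\frac{dS_t}{\sigma_SS_t}=\theta_t\,dt+dW_t,\qquad d\theta_t=-\lambda(\theta_t-\bar\theta)\,dt+\sigma\,dB_t .
\end{align*}
Here $W$ and $B$ are Brownian motions with correlation $\rho$, their augmented filtration is $(\mathcal F_t)_{t\ge0}$, and $\theta_0$ is a constant. The generator of $\theta$ is denoted by $\mathcal L$. We call $(\lambda,\sigma,\rho,\bar\theta,\theta_0)$ the \emph{market}, and set
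\[
\Gamma:=\sigma(\sigma+2\lambda\rho).
\]

\begin{definition}
The market is (weak-form) efficient if $\bar\theta=0$ and $\Gamma=0$.
\end{definition}

To explain the name, suppose for a moment that $\theta_0$ is drawn independently from the stationary law. Then $R$ is Gaussian with mean $\bar\theta t$, and its increments at times $s\ne t$ have covariance density $\frac{\Gamma}{2\lambda}e^{-\lambda|t-s|}$. Hence the market is efficient if and only if $R$ is a Brownian motion, that is, if and only if $S$ is a martingale in its own filtration.

The investor has initial wealth $x_0$ and pays the fee $\kappa>0$ per unit time until she enters. If she enters at time $t$, her information at time $s\geq t$ is $\mathcal F_t\vee\sigma(S_u:t\le u\le s)$. She chooses an exposure $\phi$ and a consumption rate $c$ that are progressively measurable for this filtration, with $\int_t^T(\phi_s^2+c_s)ds<\infty$. Her wealth $X$ and her habit $Z$ evolve by
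\begin{align*}
dX_s=\phi_s\,dR_s-c_s\,ds,\quad X_t=x_0-\kappa t,\qquad dZ_s=(\delta c_s-\alpha Z_s)\,ds,\quad Z_t=z_0,
\end{align*}
where $\alpha,\delta,z_0\ge0$ are constants. The pair $(\phi,c)$ is admissible if $X\ge0$ and $c\ge Z$.

\subsection{Problem formulation}
As in \cite{YY}, the interior and the composite value functions are
\begin{align*}
\widehat V(t,\eta):=\sup_{(\phi,c)}\E\left[\int_t^T\frac{(c_s-Z_s)^p}{p}\,ds\,\Big|\,\theta_t=\eta\right],\qquad
\widetilde V(t,\eta):=\sup_{t\le\tau\le T}\E\big[\widehat V(\tau,\theta_\tau)\,\big|\,\theta_t=\eta\big],
\end{align*}
where $\tau$ ranges over $(\mathcal F_t)$-stopping times. The entry time is
\begin{align*}
\tau^*:=\inf\{t\in[0,T]:\widetilde V(t,\theta_t)=\widehat V(t,\theta_t)\}.
\end{align*}
Its optimality under the assumptions below is checked in Section \ref{sec41}.

\begin{remark}\label{rk:neg}
If $p<0$, then $\widehat V(t,\cdot)<0=\widehat V(T,\cdot)$ for $t<T$. Hence $\widetilde V\equiv0$ and $\tau^*=T$ in every market, because time spent in stage-1 is credited with the supremum of the utility function. If $0<p<1$, it is credited with the utility of subsistence consumption, and waiting has a cost.
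\end{remark}

From now on $0<p<1$. We write $q:=p/(1-p)$ and $r:=1/(1-p)=1+q$.

\begin{Assumption}\label{as1}
We have $\lambda>0$, $\sigma>0$, $|\rho|<1$ and $q\Gamma<\lambda^2$.
\end{Assumption}

The last inequality is the condition $\Delta>0$ in Appendix A of \cite{YY}. It excludes the explosions found in \cite{KO}, and it holds for every $p$ in an efficient market.

\begin{Assumption}\label{as2}
We have $T\ge1$ and, for all $t\in[0,T]$,
\[
y(t):=x_0-\kappa t-z_0m(t)>0,\qquad\text{where}\quad m(t):=\int_t^Te^{(\delta-\alpha)(s-t)}ds .
\]
\end{Assumption}

The positivity of $y$ is the budget assumption of \cite{YY}. It implies that $x_0>\kappa T$.

Throughout, $p,\kappa,\alpha,\delta,z_0$ are fixed, the market ranges over a compact set $\mathcal M$ on which Assumption \ref{as1} holds, and $(T,x_0)$ is any pair satisfying Assumption \ref{as2}. The letter $C$ denotes positive constants that depend only on $p,\kappa,\alpha,\delta,z_0$ and $\mathcal M$, and that may change from line to line. In particular, $C$ does not depend on $T$ or $x_0$.

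With $\omega:=\sqrt{\lambda^2+\Gamma}$ and $\xi:=\sqrt{\lambda^2-q\Gamma}$, let us define
\begin{align}\label{gb}
\gamma:=\frac{q\lambda^2\bar\theta^2}{2\xi^2}+\frac{q\,\Gamma^2}{2(\lambda+\omega)(\lambda+\xi)(\omega+\xi)},\qquad
\beta:=\frac{q\sigma^2}{q\sigma^2+(\lambda+\xi)^2}\in(0,1).
\end{align}
Note that $\gamma=0$ if and only if the market is efficient. The time scale of the problem is the real number
\[
n:=\min(T,1/\gamma),
\]
which satisfies $n\ge1/C$. We also need the Kelly rate
\[
\mathcal K:=\frac{\bar\theta^2}{2}+\frac{(\omega-\lambda)^2}{4\lambda}.
\]
It equals $\lim_{u\to\infty}\frac12\E[\hat\theta_u^2]$ for the filter \eqref{filter} below, so it is the optimal long-run growth rate of expected log wealth under price information. It depends only on the market.

The next two theorems are the main results. They are proved in Section \ref{sec4}.

\begin{theorem}\label{thm:order}
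Under Assumptions \ref{as1} and \ref{as2}, we have
\[
\PP(\tau^*>t)\le Ce^{-t/(Cn)}\quad\text{for all }t\ge0,\qquad\text{and}\qquad \frac nC-C\le\E[\tau^*]\le Cn .
\]
In particular, for a fixed market, $\sup_{T,x_0}\E[\tau^*]=\infty$ if and only if the market is efficient.
\end{theorem}

\begin{theorem}\label{thm:laws}
Under Assumptions \ref{as1} and \ref{as2}, let $T\to\infty$ and let $x_0$ vary so that $z_0m(0)/x_0\to0$.
\begin{itemize}
\item[(i)] Suppose that the market is fixed and efficient, and that $\kappa T/x_0\to\bar\kappa\in[0,1]$. Then $\beta=p\rho^2/(1-p+p\rho^2)$, and $\tau^*/T$ converges in law to a random variable $U$ with
\begin{align}\label{lawU}
\PP(U>u)=\left(\frac{\int_u^1(1-\bar\kappa s)^{p/\beta}(1-s)^{\chi/\beta}\,ds}{\int_0^1(1-\bar\kappa s)^{p/\beta}(1-s)^{\chi/\beta}\,ds}\right)^{1-\beta},\qquad 0\le u\le1,
\end{align}
where
\[
\chi:=\begin{cases}1-p,&\delta<\alpha\ \text{ or }\ \delta=0,\\ (1-2p)^+,&\delta=\alpha>0,\\ 0,&\delta>\alpha.\end{cases}
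\]
If $\bar\kappa=0$, then $U$ has the law $\mathrm{Beta}\big(1,(1-\beta)(1+\chi/\beta)\big)$.
\item[(ii)] Suppose that the market varies in $\mathcal M$ so that $\mathcal K\to0$ and $\mathcal KT\to\infty$. Then $\mathcal K\tau^*/\rho^2$ converges in law to the standard exponential distribution, and $\mathcal K\,\E[\tau^*]/\rho^2\to1$.
\item[(iii)] Suppose that the market is fixed and not efficient. Then $\tau^*$ converges in $L^1$ to $\inf\{t\ge0:\theta_t\notin\mathcal C_\infty\}$, where $\mathcal C_\infty$ is a nonempty bounded open interval that depends only on $p,\lambda,\sigma,\rho,\bar\theta$.
\end{itemize}
\end{theorem}

\begin{remark}
The condition $z_0m(0)/x_0\to0$ is automatic if $\delta<\alpha$ or $z_0=0$. Parts (i) and (ii) are special cases of Theorem \ref{thm:unif}, which does not need this condition and also covers the transition between them. As an example of (i), take $p=\rho^2=1/2$ and $\bar\kappa=0$. In the limit, the investor waits on average for $3/8$ of the horizon if $\delta<\alpha$, and for $3/5$ of it if $\delta>\alpha$.
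\end{remark}

\section{Interior Utility Maximization over Long Horizons}\label{sec3}

\subsection{The value function with Kalman-Bucy filtering}
Let $u$ denote the time since entry, and let $\E_\eta$ denote expectation when the drift at entry is $\eta$. The conditional law of the drift is $N(\hat\theta_u,\Sigma_u)$. With $G_u:=\Sigma_u+\rho\sigma$, the Kalman-Bucy equations (see \cite{Brendle,YY}) read
\begin{align}\label{filter}
d\hat\theta_u=-\lambda(\hat\theta_u-\bar\theta)\,du+G_u\,d\hat W_u,\qquad \Sigma_u'=\sigma^2-2\lambda\Sigma_u-G_u^2,
\end{align}
with $\hat\theta_0=\eta$ and $\Sigma_0=0$. The innovation $d\hat W=dR-\hat\theta\,du$ is a Brownian motion that generates the observations. Since $G'=\omega^2-(\lambda+G)^2$ and $\omega^2=(\lambda+\rho\sigma)^2+(1-\rho^2)\sigma^2$, we have
\begin{align}\label{tanh}
\lambda+G_u=\omega\tanh\Big(\omega u+\operatorname{artanh}\frac{\lambda+\rho\sigma}{\omega}\Big).
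\end{align}
The state price density is $H_u:=\exp(-\int_0^u\hat\theta\,d\hat W-\frac12\int_0^u\hat\theta^2ds)$. Let us define
\begin{align*}
g(\eta):=\exp(a\eta^2+b\eta),\qquad a:=\frac{\beta\lambda}{\sigma^2},\qquad b:=\frac{2a\lambda\bar\theta}{\xi}.
\end{align*}
The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{lem:moment}
(i) There are a constant $\gamma_F>\gamma$ and a nonconstant affine function $\Pi$ such that
\begin{align}\label{Lg}
\mathcal Lg=\Big(\gamma_F-\frac q2\Pi^2\Big)g .
\end{align}
(ii) Write $\E_\eta[H_u^{-q}]=e^{r\gamma u}g(\eta)^r\,\Psi(u,\eta)$. There is a constant $\Psi_\infty\in[1/C,C]$, depending only on $p$ and the market, such that for all $u\ge0$ and $\eta\in\mathbb R$,
\[
0<\Psi(u,\eta)\le C,\qquad |\Psi(u,\eta)-\Psi_\infty|\le C(1+|\eta|)e^{-u/C}.
\]
The function $\Psi$ is continuous.
\end{lemma}

The following formula is the counterpart for $0<p<1$ of Theorem 3.1 in \cite{YY}. Its proof is the usual duality argument for linear habits \cite{DZ,SS}, and is given in Appendix \ref{appB}.

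\begin{theorem}\label{thm:ver}
With $k(s):=(1+\delta m(s))^{-q}$, we have
\[
\widehat V(t,\eta)=\frac{y(t)^p}{p}\left(\int_t^Tk(s)\,\E_\eta[H_{s-t}^{-q}]\,ds\right)^{1-p}.
\]
\end{theorem}

\subsection{The factorized form}
Set $\tilde y:=y$ if $\delta\ge\alpha$, and $\tilde y(t):=x_0-\kappa t$ if $\delta<\alpha$. The fee and the habit enter our analysis only through the deterministic profile
\begin{align*}
w(t):=\tilde y(t)^pJ(t)^{1-p},\qquad J(t):=\int_t^Tk(s)e^{r\gamma(s-t)}ds .
\end{align*}

\begin{proposition}\label{prop:factor}
With $A:=\Psi_\infty^{1-p}/p$, we have for $0\le t<T$ and $\eta\in\mathbb R$ that
\begin{align}\label{factor}
\widehat V(t,\eta)=A\,w(t)\,g(\eta)\,\mathcal R(t,\eta),\qquad 0\le\mathcal R\le C,\qquad|\mathcal R(t,\eta)-1|\le\frac{C(1+|\eta|)}{T-t}.
\end{align}
Moreover, for $0<t<T$,
\begin{align}\label{wlog}
-\gamma-\frac1{T-t}\le\frac{w'(t)}{w(t)}\le-\gamma+\frac pt .
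\end{align}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:ver}, $\mathcal R=(y/\tilde y)^p(\bar\Psi/\Psi_\infty)^{1-p}$, where $\bar\Psi$ is the average of $\Psi(s-t,\eta)$ over $s\in[t,T]$ with the weight $k(s)e^{r\gamma s}$. This weight is nondecreasing because $m$ is decreasing. By Chebyshev's integral inequality, the weighted average of $e^{-(s-t)/C}$ is at most its uniform average, and hence at most $C/(T-t)$. Thus $|\bar\Psi-\Psi_\infty|\le C(1+|\eta|)/(T-t)$. If $\delta<\alpha$, then $m\le1/(\alpha-\delta)$ and $\tilde y(t)\ge\kappa(T-t)$, so that $0\le1-y/\tilde y\le C/(T-t)$. This gives \eqref{factor}.

The function $m$ is convex when $\delta\ge\alpha$. Therefore $\tilde y$ is positive and concave on $[0,T]$ in all cases, which yields $-1/(T-t)\le\tilde y'/\tilde y\le1/t$. As $J'=-r\gamma J-k$ and $J(t)\ge k(t)(T-t)$, we also have
\begin{align}\label{Jlog}
-r\gamma-\frac{1}{T-t}\le\frac{J'(t)}{J(t)}\le-r\gamma .
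\end{align}
These two bounds give \eqref{wlog}.
\end{proof}

\section{Exterior Optimal Stopping Problem}\label{sec4}

\subsection{The drift measured by its hitting time}\label{sec41}
Let $\ell(\eta):=\sqrt{2\lambda}\,|\eta-\bar\theta|/\sigma$, and define
\[
\psi(\eta):=\psi_0(\ell(\eta)),\qquad\psi_0(\ell):=\frac1\lambda\int_0^\ell e^{s^2/2}\int_0^se^{-u^2/2}\,du\,ds .
\]
Then $\psi$ is smooth, $\psi(\bar\theta)=0$ and $\mathcal L\psi=1$. Hence $\psi(\theta_t)-t$ is a local martingale, and $\psi(\eta)$ is the mean time that the drift, started at $\bar\theta$, needs to reach the distance $|\eta-\bar\theta|$. We have $\psi_0(\ell)\ge\ell^2/(2\lambda)$ and, as $\ell\to\infty$,
\begin{align}\label{psias}
\psi_0(\ell)\sim\sqrt{\frac\pi2}\,\frac{e^{\ell^2/2}}{\lambda\ell},\qquad\frac{\psi_0'(\ell)}{\psi_0(\ell)}\sim\ell .
\end{align}
By It\^o's formula,
\begin{align}\label{super}
N_t:=e^{-t/(2n)}\Big(2+\frac{\psi(\theta_t)}{n}\Big)
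\end{align}
is a positive supermartingale. Since $\theta_t$ is Gaussian with bounded mean and variance, we also have
\begin{align}\label{tight}
\sup_{t\ge0}\PP\big(\psi(\theta_t)>\varepsilon n\big)\to0\quad\text{as }n\to\infty,\quad\text{for each }\varepsilon>0 .
\end{align}

Define $\ell_n$ by $\psi_0(\ell_n)=n$, and put $g_n:=e^{\beta\ell_n^2/2}$. Fix $\beta_1$ with $\max_{\mathcal M}\beta<\beta_1<1$.

\begin{lemma}\label{lem:g}
Write $z=\psi(\eta)/n$.
\begin{itemize}
\item[(i)] We have $g(\eta)\le Cg_n(1+z)^{\beta_1}$ for all $\eta$, and $g(\eta)\ge g_n/C$ if $z=1$.
\item[(ii)] For each $M$, $\sup_{z\le M}|g(\eta)/g_n-z^\beta|\to0$ as $n\to\infty$, uniformly on $\mathcal M$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{gb}, $|\bar\theta|\le C\sqrt\gamma\le C/\sqrt n$. As $a(\eta-\bar\theta)^2=\beta\ell^2/2$ with $\ell=\ell(\eta)$, it follows that
\begin{align}\label{gerr}
\big|\log g(\eta)-\beta\ell^2/2\big|\le C(1+\ell)/\sqrt n .
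\end{align}
Since $\ell_n\le\sqrt{2\lambda n}$, the right side is bounded for $\ell\le\ell_n$. This proves (i) for $z\le1$. For $\ell>\ell_n$ we get $\log(g(\eta)/g_n)\le C+\int_{\ell_n}^\ell(\beta s+C)\,ds$. By \eqref{psias}, the integrand is at most $\beta_1\psi_0'(s)/\psi_0(s)$ outside a fixed bounded interval. Hence $\log(g(\eta)/g_n)\le C+\beta_1\log z$.

For $z\le M$, the right side of \eqref{gerr} is $O(\sqrt{(\log n)/n})$. For $z$ in a compact subset of $(0,\infty)$, \eqref{psias} gives $\ell/\ell_n\to1$ and $e^{(\ell^2-\ell_n^2)/2}/z\to1$ uniformly. Small $z$ is handled by monotonicity in $\ell$, because $\min_{\mathcal M}\beta>0$. This proves (ii).
\end{proof}

The maximal inequality $\PP(\sup_tN_t\ge s)\le N_0/s$ implies that
\begin{align}\label{maxN}
\E\Big[\sup_{t\ge0}N_t^{\beta_1}\Big]<\infty
\end{align}
for every starting point. By \eqref{factor} and Lemma \ref{lem:g}(i), the process $\widehat V(t,\theta_t)$ therefore has an integrable supremum. We use the following standard result. If a nonnegative reward process is continuous on $[0,T]$, where $T\le\infty$, and has an integrable supremum, then the first time at which it meets its Snell envelope is optimal \cite[Theorem D.12]{KS98}. In the Markov case the envelope is the value function evaluated along the path \cite[Chapter I]{PeSh}. In particular, $\widetilde V$ is finite and $\tau^*$ is optimal.

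\subsection{Exponential tails}

\begin{proposition}\label{prop:tail}
We have $\PP(\tau^*>t)\le Ce^{-t/(Cn)}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
This is trivial if $n=T$, so let $n=1/\gamma<T$.

\textit{(i) Entry within one block of time.} We claim that there are constants $M\ge1$ and $c_0>0$, with the same dependence as $C$, such that the problem started from $\theta_t=\bar\theta$ at any time $t\in[n,T]$ satisfies
\begin{align}\label{block}
\PP_{t,\bar\theta}(\tau^*\le t+Mn)\ge c_0 .
\end{align}
Suppose first that $T-t\ge M_0n$, where $M_0\ge4$ is a large constant. The time that $\psi(\theta)$ needs to reach $n$ has mean $n$, so it is at most $2n$ with probability at least $1/2$. At such a time $s\le t+2n$, we have $w(s)\ge e^{-2}w(t)/2$ by \eqref{wlog}, and $g(\theta_s)\ge g_n/C$ by Lemma \ref{lem:g}(i). Moreover, $|\theta_s|\le C\sqrt n$, so \eqref{factor} gives $\mathcal R(s,\theta_s)\ge1/2$ if $M_0$ is large enough. Hence
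\[
\widetilde V(t,\bar\theta)\ge w(t)g_n/C .
\]
On the other hand, \eqref{wlog} and $t\ge n$ give $w(t+nu)\le(1+u)e^{-u}w(t)\le2e^{-u/2}w(t)$. Put $U=(\tau^*-t)/n$ and $\zeta=\psi(\theta_{\tau^*})/n$. By \eqref{super}, $\E_{t,\bar\theta}[e^{-U/2}(2+\zeta)]\le2$. The optimality of $\tau^*$, Lemma \ref{lem:g}(i) and H\"older's inequality then yield
\[
\widetilde V(t,\bar\theta)\le Cw(t)g_n\,\E_{t,\bar\theta}\big[e^{-U/2}(2+\zeta)^{\beta_1}\big]\le Cw(t)g_n\,\big(\E_{t,\bar\theta}[e^{-U/2}]\big)^{1-\beta_1}.
\]
Comparing the two bounds, we get $\E_{t,\bar\theta}[e^{-U/2}]\ge2c_0$ for some $c_0\ge 1/C$. Choosing $M\ge M_0$ with $e^{-M/2}\le c_0$ gives \eqref{block}. If $T-t<M_0n$, then \eqref{block} holds because $\tau^*\le T$.

\textit{(ii) Iteration.} Let $\varsigma_0=0$ and $\varsigma_{j+1}=\inf\{t\ge\varsigma_j+Mn:\theta_t=\bar\theta\}$. The strong Markov property and \eqref{block} give $\PP(\tau^*>\varsigma_j)\le(1-c_0)^{j-1}$ for $j\geq1$.

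The process $\sqrt{2\lambda}\,e^{\lambda t}(\theta_t-\bar\theta)/\sigma$ is a Brownian motion run with the clock $e^{2\lambda t}-1$. By the reflection principle, the drift started at $\eta$ avoids $\bar\theta$ up to time $t$ with probability at most $\ell(\eta)(e^{2\lambda t}-1)^{-1/2}$. We have $\E[\ell(\theta_{\varsigma_j+Mn})|\mathcal F_{\varsigma_j}]\le C$ and $n\ge1/C$. It follows that $\E[e^{(\varsigma_{j+1}-\varsigma_j)/(C_1n)}|\mathcal F_{\varsigma_j}]\le e$ for a large constant $C_1$. Therefore
\[
\PP(\tau^*>t)\le\PP(\tau^*>\varsigma_j)+\PP(\varsigma_j>t)\le(1-c_0)^{j-1}+e^{j-t/(C_1n)},
\]
and it remains to take $j=1+\lfloor t/(2C_1n)\rfloor$.
\end{proof}

\subsection{The limit problem}
For $0\le t<T$, let us define
\begin{align*}
h(t):=\frac1{1-\beta}\int_t^T\Big(\frac{w(s)}{w(t)}\Big)^{1/\beta}ds,\qquad F(t):=\left(\frac{\int_t^Tw(s)^{1/\beta}ds}{\int_0^Tw(s)^{1/\beta}ds}\right)^{1-\beta},
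\end{align*}
and set $F(t)=0$ for $t\ge T$. Thus $F$ is the survival function with hazard rate $1/h$.

\begin{theorem}\label{thm:unif}
Let the market in $\mathcal M$ and the pair $(T,x_0)$ in Assumption \ref{as2} vary in any way such that $n\to\infty$. Then:
\begin{itemize}
\item[(i)] $\sup_{t\ge0}|\PP(\tau^*>t)-F(t)|\to0$ and $\E[\tau^*]/\int_0^TF(t)dt\to1$;
\item[(ii)] $\PP(\tau^*<T)\to1$, and $\psi(\theta_{\tau^*})/h(\tau^*)\to1$ in probability;
\item[(iii)] the option to wait multiplies the value by
\[
\frac{\widetilde V(0,\theta_0)}{\widehat V(0,\theta_0)}\sim\frac{1-\beta}{g(\theta_0)}\left(2\lambda\,h(0)\sqrt{\frac{\log n}{\pi}}\right)^{\beta}.
\]
\end{itemize}
\end{theorem}

Part (ii) says that the investor enters at time $t$ on a drift so extreme that it occurs about once in $h(t)$ units of time.

It suffices to show that every sequence with $n\to\infty$ has a subsequence along which the theorem holds. We may thus assume that $\beta\to\bar\beta\in(0,1)$ and $T/n\to L\in[1,\infty]$. Put $w_n(u):=w(nu)/w(n/2)$ for $u<T/n$, and $w_n(u):=0$ otherwise. We have $\gamma n\le1$, and either $\gamma n=1$ or $T=n$. Integrating \eqref{wlog} on either side of $n/2$ therefore gives
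\begin{align}\label{wdom}
w_n(u)\le Ce^{-u/2},\qquad u\ge0 .
\end{align}
By \eqref{wlog} again, the functions $\log w_n$ are uniformly Lipschitz on compact subsets of $(0,L)$, and they vanish at $1/2$. Along a further subsequence, $w_n$ converges locally uniformly on $(0,L)$ to a positive continuous function $\bar w$. With $I(u):=\int_u^L\bar w^{1/\bar\beta}ds$, set
\[
\bar h:=\frac{I}{(1-\bar\beta)\bar w^{1/\bar\beta}},\qquad\bar F:=\Big(\frac{I}{I(0)}\Big)^{1-\bar\beta},\qquad v:=(1-\bar\beta)^{1-\bar\beta}I^{\bar\beta}.
\]
The functions $\bar F$ and $v$ are continuous on $[0,L]$ and vanish at $L$. On $(0,L)$, direct computation gives
\begin{align}\label{ident}
v=(1-\bar\beta)\bar w\bar h^{\bar\beta},\qquad-v'=\bar\beta\,\bar w\bar h^{\bar\beta-1},\qquad-\bar F'=\bar F/\bar h,\qquad-(v\bar F)'=\bar w\bar h^{\bar\beta-1}\bar F .
\end{align}
The first two identities and the strict concavity of $z\mapsto z^{\bar\beta}$ show that
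\begin{align}\label{tangent}
\bar w(u)z^{\bar\beta}\le v(u)+|v'(u)|\,z,\qquad z\ge0,
\end{align}
with equality only for $z=\bar h(u)$. Below, any product with the factor $\zeta$ or $\zeta^{\bar\beta}$ is read as zero on $\{\zeta=0\}$.

\begin{lemma}\label{lem:limit}
Let $\tau_n\le T$ be stopping times with $\E[\tau_n]=O(n)$. Then the pairs $(U_n,\zeta_n):=(\tau_n/n,\psi(\theta_{\tau_n})/n)$ are tight. If they converge in law to $(U,\zeta)$, then
\begin{align}\label{constraint}
\E[\zeta;\,U\in du]\le\PP(U>u)\,du\qquad\text{as measures on }[0,\infty),
\end{align}
and
\begin{align}\label{rewardlim}
\frac{\E[\widehat V(\tau_n,\theta_{\tau_n})]}{A\,w(n/2)\,g_n}\longrightarrow\E\big[\bar w(U)\zeta^{\bar\beta}\big].
\end{align}
\end{lemma}

\begin{proof}
Localization and Fatou's lemma give $\E[\zeta_n]\le(\psi(\theta_0)+\E[\tau_n])/n=O(1)$, and tightness follows. Fix $0\le u<u'$ and $\varepsilon,M>0$. We apply the same argument between $nu$ and $\tau_n\wedge nu'$, on the $\mathcal F_{nu}$-measurable event $\{\tau_n\ge nu,\ \psi(\theta_{nu})\le\varepsilon n\}$. This gives
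\[
\E[\zeta_n\wedge M;\,u\le U_n\le u']\le\varepsilon+\E[(U_n\wedge u'-u)^+]+M\,\PP(\psi(\theta_{nu})>\varepsilon n).
\]
The last term vanishes in the limit by \eqref{tight}. Let $O=(u,u')$, or $O=[0,u')$ if $u=0$. The function $(s,z)\mapsto(z\wedge M)\mathbf 1_O(s)$ is lower semicontinuous on $[0,\infty)^2$. Letting $n\to\infty$, then $\varepsilon\to0$ and $M\to\infty$, we obtain $\E[\zeta;U\in O]\le\int_O\PP(U>s)ds$. This extends to relatively open sets, and then to Borel sets, which proves \eqref{constraint}.

By \eqref{constraint}, we have $0<U<L$ almost surely on $\{\zeta>0\}$. The normalized reward in \eqref{rewardlim} is
\[
w_n(U_n)\,\frac{g(\theta_{\tau_n})}{g_n}\,\mathcal R(\tau_n,\theta_{\tau_n}),
\]
read as zero if $\tau_n=T$. It is at most $C(1+\zeta_n)^{\beta_1}$, and hence uniformly integrable. Take a Skorokhod representation in which $(U_n,\zeta_n)$ converges almost surely. The following estimates hold for either sign of $\theta_{\tau_n}-\bar\theta$. The middle factor tends to $\zeta^{\bar\beta}$ by Lemma \ref{lem:g}(ii). The other two factors are bounded, which settles the event $\{\zeta=0\}$. On $\{\zeta>0\}$, the first factor tends to $\bar w(U)$, and \eqref{factor} gives
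\[
|\mathcal R(\tau_n,\theta_{\tau_n})-1|\le\frac{C(1+\sqrt{n\zeta_n})}{n\,(T/n-U_n)}\to0 .
\]
This proves \eqref{rewardlim}.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\liminf\widetilde V(0,\theta_0)/(A\,w(n/2)\,g_n)\ge v(0)$.
\end{lemma}

\begin{proof}
Fix $0<u_0<u_1<L$, and consider
\[
\tau_n:=\inf\{t\in[nu_0,nu_1]:\psi(\theta_t)\ge n\bar h(t/n)\}\wedge nu_1,
\]
which is less than $T$ for large $n$. By \eqref{tight}, the event $\{\psi(\theta_{nu_0})<n\bar h(u_0)\}$ has probability tending to one. On this event, $\psi(\theta_t)/n\le\max_{[u_0,u_1]}\bar h$ for $nu_0\le t\le\tau_n$, and $\zeta_n=\bar h(U_n)$ if $U_n<u_1$.

Let $u\in[u_0,u_1)$, and apply optional stopping on this event between $nu_0$ and $\tau_n\wedge nu$. The contributions of $\psi(\theta_t)/n$ at the deterministic times $nu_0$ and $nu$ tend to zero, by \eqref{tight} and bounded convergence. Hence
\[
\E[\bar h(U_n);\,U_n\le u]=\E[U_n\wedge u]-u_0+o(1).
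\]
Let $(U,\zeta)$ be any limit point. Then $\zeta=\bar h(U)$ on $\{U<u_1\}$, and
\[
\E[\bar h(U);\,U\le u]=\int_{u_0}^u\PP(U>s)\,ds .
\]
This holds first at continuity points of the law of $U$, and then for all $u\in[u_0,u_1)$ by right continuity. Thus $U$ has hazard rate $1/\bar h$ on $[u_0,u_1)$, so that $\PP(U>u)=\bar F(u)/\bar F(u_0)$ there. By \eqref{ident},
\[
\E\big[\bar w(U)\zeta^{\bar\beta}\big]\ge\frac1{\bar F(u_0)}\int_{u_0}^{u_1}\bar w\bar h^{\bar\beta-1}\bar F\,du=v(u_0)-\frac{v(u_1)\bar F(u_1)}{\bar F(u_0)}.
\]
We conclude by using \eqref{rewardlim} and letting $u_0\downarrow0$ and $u_1\uparrow L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
By Proposition \ref{prop:tail}, Lemma \ref{lem:limit} applies to $\tau_n=\tau^*$. For any limit point $(U,\zeta)$, Lemma \ref{lem:lower}, \eqref{tangent} and \eqref{constraint} give
\[
v(0)\le\E\big[\bar w(U)\zeta^{\bar\beta}\big]\le\E\big[v(U)+|v'(U)|\zeta\big]\le\E[v(U)]+\int_0^L|v'(u)|\,\PP(U>u)\,du=v(0).
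\]
All three inequalities are therefore equalities. On $\{U<L\}$ we have $v(U)>0$, so equality in the second one forces $\zeta>0$, hence $U>0$, and then $\zeta=\bar h(U)$. As $|v'|>0$, equality in the third one gives
\[
\bar h(u)\,\PP(U\in du)=\PP(U>u)\,du\qquad\text{on }(0,L).
\]
It follows that $\PP(U>u)=\bar F(u)$ on $[0,L)$. In particular, $U<L$ almost surely. The limit point is thus unique, and
\begin{align}\label{conv}
\Big(\frac{\tau^*}n,\frac{\psi(\theta_{\tau^*})}n\Big)\to\big(U,\bar h(U)\big)\ \text{in law},\qquad\frac{\E[\tau^*]}n\to\int_0^L\bar F\,du>0,
\end{align}
where the convergence of the means uses Proposition \ref{prop:tail}.

By \eqref{wdom} and dominated convergence, $F(nu)\to\bar F(u)$, $n^{-1}\int_0^TF\,dt\to\int_0^L\bar F\,du$, and $h(nu)/n\to\bar h(u)$ locally uniformly on $(0,L)$. Convergence of survival functions to a continuous survival function is uniform. Hence \eqref{conv} proves (i) and (ii).

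We have also shown that $\widetilde V(0,\theta_0)\sim A\,w(n/2)\,g_n\,v(0)$. Since $I(0)=\lim\int_0^\infty w_n^{1/\beta}du$, this reads
\[
\widetilde V(0,\theta_0)\sim A\,(1-\beta)\,w(0)\,g_n\,\big(h(0)/n\big)^\beta .
\]
By \eqref{psias}, $e^{\ell_n^2/2}\sim2\lambda n\sqrt{(\log n)/\pi}$. By \eqref{factor}, $\widehat V(0,\theta_0)\sim A\,w(0)g(\theta_0)$. This proves (iii).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:order}]
The two upper bounds follow from Proposition \ref{prop:tail}. By \eqref{conv}, every sequence with $n\to\infty$ has a subsequence along which $\E[\tau^*]/n$ has a positive limit. Hence there is a constant $C$ such that $\E[\tau^*]\ge n/C$ whenever $n\ge C$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
The assumption on the initial habit implies that
\begin{align}\label{ylim}
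\sup_{0\le t\le T}\Big|\frac{\tilde y(t)}{x_0}-\Big(1-\frac{\kappa t}{x_0}\Big)\Big|\to0 .
\end{align}

\textit{(i) Efficient markets.} Here $\gamma=0$, $n=T$, $\xi=\lambda$ and $\sigma^2=4\lambda^2\rho^2$, which gives the value of $\beta$. We have
\[
J(t)=\int_0^{T-t}\Big(1+\delta\int_0^se^{(\delta-\alpha)u}du\Big)^{-q}ds .
\]
The integrand has a positive limit at infinity if $\delta<\alpha$ or $\delta=0$. It equals $(1+\delta s)^{-q}$ if $\delta=\alpha>0$, and it decays exponentially if $\delta>\alpha$. As a function of $T-t$, $J$ is therefore regularly varying with index $1$, $(1-q)^+$ or $0$, respectively. Together with \eqref{ylim}, this shows that $\bar w(u)$ is proportional to $(1-\bar\kappa u)^p(1-u)^\chi$. Then \eqref{conv} gives \eqref{lawU}.

\textit{(ii) Nearly efficient markets.} The condition $\mathcal K\to0$ forces $\bar\theta\to0$ and $\sigma+2\lambda\rho\to0$. Hence $\omega/\lambda\to1$ and $\xi/\lambda\to1$. Using $\omega-\lambda=\Gamma/(\omega+\lambda)$ and \eqref{gb}, we get
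\begin{align}\label{near}
\gamma\sim q\mathcal K,\qquad\frac\beta{1-\beta}=\frac{q\sigma^2}{(\lambda+\xi)^2}\sim q\rho^2 .
\end{align}
Thus eventually $n=1/\gamma$, and $L=\infty$. Since $x_0>\kappa T$, \eqref{ylim} gives $\tilde y(nu)/x_0\to1$. By \eqref{Jlog}, $\bar w(u)$ is then proportional to $e^{-u}$, so $\bar h\equiv\bar\beta/(1-\bar\beta)$. By \eqref{conv}, $(1-\beta)\gamma\tau^*/\beta$ converges in law to the standard exponential distribution, and its mean tends to one. The factor $q$ cancels by \eqref{near}, and the claim follows.

\textit{(iii) Inefficient markets.} Here $n=1/\gamma$ is fixed for large $T$. Put $Y_t:=e^{-\gamma t}g(\theta_t)$ and $Y_\infty:=0$. By Lemma \ref{lem:g}(i) and \eqref{maxN}, $\sup_te^{\gamma t/2}Y_t$ is integrable. Let $Y_t^T:=\widehat V(t,\theta_t)/(A\,w(0))$ for $t\le T$, and $Y^T_t:=0$ afterwards. By \eqref{factor}, \eqref{Jlog} and \eqref{ylim}, we have $Y^T\le CY$ for large $T$, and $Y^T\to Y$ locally uniformly. Hence $\E[\sup_t|Y^T_t-Y_t|]\to0$. With $V_\infty(\eta):=\sup_\tau\E[Y_\tau|\theta_0=\eta]$, it follows that
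\[
e_T:=V_\infty(\theta_0)-\E[Y_{\tau^*}]\to0 .
\]

The function $V_\infty$ is lower semicontinuous by Fatou's lemma. So $\mathcal C_\infty:=\{V_\infty>g\}$ is open, and its exit time $\tau_\infty$ is optimal. By Lemma \ref{lem:moment}(i), $(\mathcal L-\gamma)g$ is positive on a nonempty bounded open interval $I_0$ and negative outside its closure. Dynkin's formula gives $I_0\subset\mathcal C_\infty$. If $\mathcal C_\infty=\mathbb R$, then $V_\infty=0$, which is absurd. If a component of $\mathcal C_\infty$ were a half-line with endpoint $\eta_1$, then $V_\infty\le g(\eta_1)$ on it, which contradicts $g(\pm\infty)=\infty$. On a bounded component disjoint from $I_0$, Dynkin's formula would give $V_\infty\le g$. Hence $\mathcal C_\infty$ is a bounded interval containing $I_0$.

As $e^{-\gamma t}V_\infty(\theta_t)$ is a supermartingale, we have $\E[e^{-\gamma\tau^*}(V_\infty-g)(\theta_{\tau^*})]\le e_T$. For $\varepsilon>0$, each path of $e^{-\gamma t}(V_\infty-g)(\theta_t)$ has a positive infimum on $[0,\tau_\infty-\varepsilon]$. Therefore $\PP(\tau^*\le\tau_\infty-\varepsilon)\to0$.

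Next, let $\varsigma$ be the exit time from the open $\varepsilon$-neighborhood of $\mathcal C_\infty$, and let $\varsigma':=\inf\{t\ge\varsigma:|\theta_t-\theta_\varsigma|=\varepsilon/2\}$. Along the path on $[\varsigma,\varsigma']$, we have $V_\infty=g$ and $(\mathcal L-\gamma)g\le-c_\varepsilon$ for some constant $c_\varepsilon>0$. We use Dynkin's formula between $\tau^*\wedge\varsigma$ and $\tau^*\wedge\varsigma'$, and the supermartingale property before and after. This gives
\[
c_\varepsilon\,\E\left[\int_{\tau^*\wedge\varsigma}^{\tau^*\wedge\varsigma'}e^{-\gamma t}dt\right]\le e_T .
\]
Thus $(\tau^*-\varsigma)^+\to0$ in probability. Since $\theta$ is a regular diffusion, $\varsigma\downarrow\tau_\infty$ almost surely as $\varepsilon\downarrow0$. We conclude that $\tau^*\to\tau_\infty$ in probability, and in $L^1$ by Proposition \ref{prop:tail}.
\end{proof}

We close with the dependence of the limit law in an efficient market on the fee, the habit and the correlation.

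\begin{lemma}
The random variable $U$ in \eqref{lawU} has the following properties.
\begin{itemize}
\item[(i)] It is stochastically decreasing in $\bar\kappa$ and in $\chi$. In particular, it increases when one passes from $\delta<\alpha$ to $\delta\ge\alpha>0$.
\item[(ii)] We have $\frac{\beta}{1+\beta-\beta^2}\le\E[U]\le\frac1{2-\beta}$. The upper bound exceeds $1/2$ and is attained if $\bar\kappa=0$ and $\delta>\alpha$.
\item[(iii)] If $\bar\kappa=0$, it is stochastically increasing in $|\rho|$.
\end{itemize}
\end{lemma}

\begin{proof}
The reciprocal of the hazard rate of $U$ is
\[
\frac1{1-\beta}\int_u^1\Big(\frac{1-\bar\kappa s}{1-\bar\kappa u}\Big)^{p/\beta}\Big(\frac{1-s}{1-u}\Big)^{\chi/\beta}ds,
\]
which decreases in $\bar\kappa$ and in $\chi$. This gives (i). The extreme cases $(\bar\kappa,\chi)=(1,1-p)$ and $(0,0)$ give the laws $\mathrm{Beta}(1,(1-\beta^2)/\beta)$ and $\mathrm{Beta}(1,1-\beta)$, and (ii) follows. For (iii), note that $\beta$ increases in $|\rho|$ and that $(1-\beta)(1+\chi/\beta)$ decreases in $\beta$.
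\end{proof}

\appendix

\section{Long-run behavior of the state price density}\label{appA}

We prove Lemma \ref{lem:moment}. Put $D:=\lambda+\xi$ and $D_u:=D-qG_u$. By \eqref{tanh}, $G_u$ increases from $\rho\sigma$ to $\omega-\lambda$, and the convergence is exponentially fast, uniformly on $\mathcal M$. From $q\Gamma=\lambda^2-\xi^2$ and $\Gamma=\omega^2-\lambda^2$, we obtain
\begin{align}\label{alg}
2\lambda D_0=q\sigma^2+D^2,\qquad D_\infty=D\,\frac{\omega+\xi}{\omega+\lambda}>0 .
\end{align}
In particular,
\[
a=\frac q{2D_0},\qquad1+2a\rho\sigma=\frac D{D_0},\qquad1-2a\Sigma_u=\frac{D_u}{D_0}\ge\frac1C .
\]

\textit{(i) The identity \eqref{Lg}.} Let $\Pi(\eta):=\eta+\rho\sigma g'(\eta)/g(\eta)=(D/D_0)\eta+\rho\sigma b$. Then
\[
\frac{\mathcal Lg}{g}+\frac q2\Pi^2=-\lambda(\eta-\bar\theta)(2a\eta+b)+\sigma^2a+\frac{\sigma^2}2(2a\eta+b)^2+\frac q2\Pi^2 .
\]
The coefficient of $\eta^2$ is $q(q\sigma^2+D^2-2\lambda D_0)/(2D_0^2)=0$. By \eqref{alg} and $q\rho\sigma=D-D_0$, we have $2\sigma^2a+q\rho\sigma D/D_0=\lambda-\xi$. Hence the coefficient of $\eta$ is $2a\lambda\bar\theta-\xi b=0$. The same identity gives $2a\sigma^2(1+q\rho^2)=D_0-2\xi$, so the constant term is
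\[
\gamma_F:=\sigma^2a+\lambda\bar\theta b+\frac{\sigma^2(1+q\rho^2)}2b^2=\frac{q\sigma^2}{2D_0}+\frac{q\lambda^2\bar\theta^2}{2\xi^2}.
\]

\textit{(ii) Filtering $g$.} For a function $f$, let $\langle f\rangle_u$ be its integral against $N(\hat\theta_u,\Sigma_u)$. Then $\langle g\rangle_u=\hat g(\Sigma_u,\hat\theta_u)$, where
\[
\hat g(\Sigma,x):=(1-2a\Sigma)^{-1/2}\exp\Big(\frac{ax^2+bx+b^2\Sigma/2}{1-2a\Sigma}\Big).
\]
Along the filter, $\partial_x\hat g=\langle g'\rangle$ and $2\partial_\Sigma\hat g=\partial_x^2\hat g=\langle g''\rangle$. Gaussian integration by parts gives $\langle(\cdot-\hat\theta)f\rangle=\Sigma\langle f'\rangle$ for $f=g,g'$. It\^o's formula and \eqref{filter} then yield
\[
d\langle g\rangle=\langle\mathcal Lg\rangle\,du+\big(\langle\Pi g\rangle-\hat\theta\langle g\rangle\big)\,d\hat W .
\]
The law $N(\hat\theta,\Sigma)$ reweighted by $g$ is Gaussian, with mean $(\hat\theta+b\Sigma)/(1-2a\Sigma)$ and variance $\Sigma/(1-2a\Sigma)$. Under this law, $\Pi$ has variance $D^2\Sigma_u/(D_0D_u)$ and mean
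\[
P_u:=\frac D{D_u}(\hat\theta_u+b\Sigma_u)+\rho\sigma b .
\]
Using \eqref{Lg}, we get
\begin{align}\label{dg}
\frac{d\langle g\rangle_u}{\langle g\rangle_u}=\Big(\gamma_u-\frac q2P_u^2\Big)du+(P_u-\hat\theta_u)\,d\hat W_u,\qquad\gamma_u:=\gamma_F-\frac{qD^2\Sigma_u}{2D_0D_u}.
\end{align}
As $q\Sigma_u=D_0-D_u$, \eqref{alg} gives
\[
\gamma_u-\frac{q\lambda^2\bar\theta^2}{2\xi^2}=\lambda-\frac{D^2}{2D_u}\longrightarrow\lambda-\frac{(\lambda+\xi)(\lambda+\omega)}{2(\omega+\xi)}=\frac{(\omega-\lambda)(\lambda-\xi)}{2(\omega+\xi)}.
\]
The limit is the second term of $\gamma$ in \eqref{gb}. Hence $|\gamma_u-\gamma|\le Ce^{-u/C}$. Since $\Sigma_\infty>0$, we also have $\gamma_F>\gamma$.

\textit{(iii) Change of measure.} By \eqref{dg} and $r=1+q$,
\[
H_u^{-q}\Big(\frac{\langle g\rangle_u}{g(\eta)}\Big)^re^{-r\int_0^u\gamma_sds}=\exp\left(\int_0^u(rP-\hat\theta)\,d\hat W-\frac12\int_0^u(rP-\hat\theta)^2ds\right).
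\]
The integrand $rP-\hat\theta$ is Gaussian with bounded mean and variance. By Jensen's inequality, Novikov's condition holds on all sufficiently short intervals. The right side is therefore a martingale \cite[Corollary 3.5.14]{KS91}, and the same argument applies to $H$. Let $\widetilde\E_\eta$ denote expectation under the measure that this martingale defines on $[0,u]$. Then
\begin{align}\label{Psi}
\Psi(u,\eta)=e^{r\int_0^u(\gamma_s-\gamma)ds}\;\widetilde\E_\eta\big[\hat g(\Sigma_u,\hat\theta_u)^{-r}\big].
\end{align}
As $a\geq 1/C$, the function $\hat g^{-r}$ is positive, bounded and Lipschitz on $[0,\Sigma_\infty]\times\mathbb R$, with bounds that are uniform on $\mathcal M$. This shows that $0<\Psi\le C$.

Under the new measure, $\hat\theta$ has volatility $G_u$ and drift $-\lambda(\hat\theta-\bar\theta)+G_u(rP_u-\hat\theta)$. The drift is affine in $\hat\theta$, with deterministic coefficients that converge exponentially fast. Since $r\Gamma=\omega^2-\xi^2$, its slope satisfies
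\[
-\lambda-G_u+\frac{rG_uD}{D_u}\longrightarrow-\omega+\frac{r\Gamma}{\omega+\xi}=-\xi<0 .
\]
Thus $\hat\theta_u$ is Gaussian. The linear equations for its mean and variance show that its mean and standard deviation are within $C(1+|\eta|)e^{-u/C}$ of limits that are bounded by $C$ and do not depend on $\eta$. The remaining claims follow from \eqref{Psi}. \qed

\section{Proof of the verification theorem}\label{appB}

We prove Theorem \ref{thm:ver}. Fix $t<T$ and $\eta$, and put
\[
K_s:=(1+\delta m(s))H_{s-t},\qquad Q:=\E_\eta\left[\int_t^TK_s^{-q}ds\right].
\]
Then $Q<\infty$ by Lemma \ref{lem:moment}, and the claim is that $\widehat V(t,\eta)=y(t)^pQ^{1-p}/p$.

Since $m'=-1-(\delta-\alpha)m$, we have $d(mZ)=[(1+\delta m)(c-Z)-c]\,ds$. As $m(T)=0$, this gives
\[
\int_t^Tc_s\,ds=z_0m(t)+\int_t^T(1+\delta m(s))(c_s-Z_s)\,ds .
\]
We multiply by $H_{T-t}$ and use that $H$ is a martingale. For every consumption rate with $c\ge Z$, we obtain
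\begin{align}\label{budget}
\E_\eta\left[\int_t^TH_{s-t}c_s\,ds\right]=z_0m(t)+\E_\eta\left[\int_t^TK_s(c_s-Z_s)\,ds\right].
\end{align}
For an admissible pair, $H_{s-t}X_s+\int_t^sH_{u-t}c_u\,du$ is a nonnegative local martingale. Hence the left side of \eqref{budget} is at most $x_0-\kappa t$, and H\"older's inequality gives
\[
\E_\eta\left[\int_t^T(c_s-Z_s)^pds\right]\le\left(\E_\eta\left[\int_t^TK_s(c_s-Z_s)\,ds\right]\right)^pQ^{1-p}\le y(t)^pQ^{1-p}.
\]

Conversely, let $c_s=Z_s+y(t)K_s^{-r}/Q$, where $Z\ge0$ solves the resulting linear equation. Then equality holds in the last display, and the left side of \eqref{budget} equals $x_0-\kappa t$. Let $H_{s-t}X_s$ be the conditional expectation of $\int_s^TH_{u-t}c_u\,du$ given the observations up to time $s$. Then $X\ge0$ and $X_t=x_0-\kappa t$. The martingale representation theorem for $\hat W$ provides an exposure $\phi$ with $dX=\phi\,dR-c\,ds$. The pair $(\phi,c)$ is admissible and attains the bound. \qed

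\end{document}
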